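\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\mcM}{\mathcal{M}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{An Elementary Sensitivity Bound for\\ Differentially Private Geodesic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geodesic regression fits a geodesic to responses on a Riemannian manifold, and a private release of the fit calls for a bound on how far one record can move the gradient of the energy. Kulkarni and Soto derived such a bound from the Rauch comparison theorem. We prove it, with the same constants, from the variation of constants formula for $f''+\omega^2f$ evaluated at one maximum point. No comparison theorem is used, and all signs of curvature are handled at once. In positive curvature the original statement omits a hypothesis, and we give a surface on which it fails. Our inequality needs no such hypothesis. It reduces to the original bound always in nonpositive curvature, and otherwise on a range of lengths wider than the one Rauch's theorem guarantees.
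\end{abstract}

\section{Introduction and Motivation}

Directions, shapes and covariance matrices are naturally points of a curved space, and their dependence on a covariate such as age can be modelled by geodesic regression \citep{fletcher}. When each observation comes from a person, one would like to publish the fitted footpoint and shooting vector under differential privacy \citep{dwork}. Private estimation on manifolds began with the Fr\'echet mean \citep{rbs} and now extends to inference \citep{jch}. The K-Norm Gradient (KNG) mechanism of \citet{ra} was carried to manifolds by \citet{soto}, and \citet{ks} applied it to geodesic regression. Their main result, Theorem~3.3 of that paper, bounds the sensitivity of the footpoint in terms of curvature.

Theirs is the only proof of that result we know. Its essential step is an appeal to the second Rauch theorem \citep{berger}, which is usually proved with the index form \citep{ce} or a matrix Riccati equation \citep{esch}; \citet{lc} surveys the approaches. That theorem requires the absence of focal points, and checking this takes a further comparison. A more analytic approach to Jacobi fields treats the curvature operator as a perturbation of a constant \citep{karcher,bk}; see also \citet[Chapter~2]{jost}. We take this idea from those works, and the Jacobi field estimate we reach is a variant of theirs. Where they go through auxiliary differential equations and comparison lemmas, we fix the constant once and evaluate at a maximum.

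In this paper we use this to give a complete proof of the sensitivity bound in about half a page. We also correct its statement, since the bound as printed is false in variable positive curvature (Proposition~\ref{prop:counter}). Theorem~\ref{thm:main} holds for all curvatures and lengths, and it gives the printed constants under an explicit condition on the parameters. For completeness, Appendix~\ref{app:valid} shows that this condition may be dropped on locally symmetric spaces and on geodesics without focal points. Thus every case in which the original argument is valid is covered.

\section{Background and Notation}

\subsection{Riemannian Manifolds}

Let $\mcM$ be a complete Riemannian manifold and let $\gamma(t)=\Exp(p,tv)$, $t\in[0,1]$; see \citet{docarmo} for the definitions. We write vector fields along $\gamma$ in a parallel orthonormal frame, so that they become curves in Euclidean space. The variation field of a family of geodesics is a Jacobi field, that is, a solution of
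\[
J''(t)+R(t)J(t)=0,
\]
where $R(t)$ is the symmetric matrix of the curvature operator $w\mapsto \mathrm{Rm}(w,\gamma')\gamma'$. By the definition of the sectional curvature $K$,
\begin{equation}\label{eq:sec}
\langle R(t)w,w\rangle=K(w,\gamma')\,\big(\|w\|^2\|v\|^2-\langle w,\gamma'\rangle^2\big).
\end{equation}
Our only other tool is variation of constants. If $f$ is a scalar or vector $C^2$ function with $f'(0)=0$, and $\omega>0$, then
\begin{equation}\label{eq:voc}
f(t)=f(0)\cos\omega t+\int_0^t\frac{\sin\omega(t-s)}{\omega}\,\big(f''(s)+\omega^2f(s)\big)\,ds .
\end{equation}
Indeed, the integrand is the $s$-derivative of $f(s)\cos\omega(t-s)+\omega^{-1}f'(s)\sin\omega(t-s)$.

\subsection{Geodesic Regression}

A dataset $D$ consists of $n$ records $(x_i,y_i)\in[0,1]\times\mcM$, scaled so that both $0$ and $1$ occur as covariates. Its energy is
\[
E(p,v;D)=\frac1{2n}\sum_{i=1}^n d(\gamma(x_i),y_i)^2 .
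\]
We keep the conventions of \citet{ks}. Only geodesics that avoid the cut locus of their footpoint are considered; in particular they minimise length. Such a geodesic is \emph{$\tau$-close} to $D$ if the errors $\varepsilon_i=\Log(\gamma(x_i),y_i)$ are defined and have norm at most $\tau$.

The gradient $\nabla_pE$ is taken by moving $p$ in a direction $u$ while keeping $v$ parallel. The point $\gamma(t)$ then moves with velocity $J(t)$, where $J$ is the Jacobi field with $J(0)=u$ and $J'(0)=0$. As $\frac12d(\cdot,y)^2$ has gradient $-\Log(\cdot,y)$, the chain rule gives
\begin{equation}\label{eq:grad}
\langle\nabla_pE,u\rangle=-\frac1n\sum_{i=1}^n\langle\varepsilon_i,J(x_i)\rangle .
\end{equation}

\subsection{Differential Privacy}

Two datasets are adjacent, $D\sim D'$, if they agree except in one record, say the last. The KNG mechanism draws a footpoint from a density proportional to $\exp(-\|\nabla_pE\|/\sigma)$. The scale $\sigma$ is proportional to the sensitivity
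\[
\Delta_p=\sup_{D\sim D'}\|\nabla_pE(p,v;D)-\nabla_pE(p,v;D')\|,
\]
where the supremum is over pairs satisfying the assumptions below.

\section{Sensitivity Analysis}

\begin{assumption}\label{as:curv}
All sectional curvatures of $\mcM$ belong to $[\kappa_l,\kappa_h]$.
\end{assumption}

\begin{assumption}\label{as:data}
The responses of $D$ and $D'$ lie in a ball $B_r(m_0)$, and the geodesic $\gamma(t)=\Exp(p,tv)$ is $\tau$-close to both datasets.
\end{assumption}

\citet{ks} word the closeness assumption for the least-squares geodesic, and their proof applies it to the errors of both datasets at the point $(p,v)$ where the gradients are compared. Assumption~\ref{as:data} makes this use explicit. Closeness of each dataset to its own fit would give no bound in terms of $\tau$ (Appendix~\ref{app:valid}). They also require $r\le\pi/(8\sqrt{\kappa_h})$ in positive curvature and $r<\tau_m$ in negative curvature.

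\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:curv} and \ref{as:data}, put $L=2(r+\tau)$ and define $a\ge0$ by
\[
a^2=\max\{0,\ -\kappa_lL^2,\ \kappa_hL^2-\pi^2/2\}.
\]
Then $\Delta_p\le\frac{2\tau}{n}\cosh a$. In particular, if
\begin{equation}\label{eq:range}
\big(\kappa_h+\min\{\kappa_l,0\}\big)L^2\le\pi^2/2,
\end{equation}
then for any $\tau_m\ge r$,
\begin{equation}\label{eq:ks}
\Delta_p\le
\begin{cases}
\dfrac{2\tau}{n}, & \kappa_l\ge0,\\[8pt]
\dfrac{2\tau}{n}\cosh\big(2\sqrt{-\kappa_l}\,(\tau_m+\tau)\big), & \kappa_l<0.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Each end of $\gamma$ is within $\tau$ of a response, so $\|v\|=d(\gamma(0),\gamma(1))\le\tau+2r+\tau=L$. Set $\omega=\pi/2$. By \eqref{eq:sec} and the choice of $a$, the eigenvalues of $R(t)$ lie in $[-a^2,\,a^2+2\omega^2]$. Hence
\[
\|\omega^2I-R(t)\|_{op}\le\omega^2+a^2 .
\]

Let $J$ be the Jacobi field in \eqref{eq:grad}, with $\|u\|=1$. Fix $T\in(0,1)$, let $\mu$ be the maximum of $\|J(s)\|/\cosh as$ on $[0,T]$, and let $t$ attain it. Applying \eqref{eq:voc} first to $J$ and then to $\cosh as$, we get
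\begin{equation}\label{eq:key}
\begin{aligned}
\mu\cosh at=\|J(t)\|
&=\Big\|u\cos\omega t+\int_0^t\frac{\sin\omega(t-s)}{\omega}\big(\omega^2I-R(s)\big)J(s)\,ds\Big\|\\
&\le\cos\omega t+\mu\int_0^t\frac{\sin\omega(t-s)}{\omega}(\omega^2+a^2)\cosh as\,ds\\
&=\cos\omega t+\mu\,(\cosh at-\cos\omega t).
\end{aligned}
\end{equation}
Here the sine is nonnegative and the cosine is positive, because $\omega t<\pi/2$. Cancelling $\mu\cosh at$ leaves $\mu\le1$. Letting $T\to1$ gives $\|J\|\le\cosh a$ on $[0,1]$.

The shared records cancel in \eqref{eq:grad}, so for every unit vector $u$,
\[
n\,\langle\nabla_pE(p,v;D)-\nabla_pE(p,v;D'),\,u\rangle
=\langle\varepsilon_n',J(x_n')\rangle-\langle\varepsilon_n,J(x_n)\rangle\le2\tau\cosh a .
\]
This is the first claim. Under \eqref{eq:range} we have $a^2=\max\{0,-\kappa_lL^2\}$, which gives \eqref{eq:ks}.
\end{proof}

Inequality \eqref{eq:ks} is the bound of \citet{ks}. In nonpositive curvature we may take $\kappa_h\le 0$, so \eqref{eq:range} always holds. In positive curvature, Assumption~\ref{as:curv} excludes focal points, as Rauch's theorem requires, only for $\kappa_hL^2\le\pi^2/4$. Condition \eqref{eq:range} allows geodesics longer by a factor $\sqrt2$.

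The same argument, written out in Appendix~\ref{app:v}, bounds the analogous sensitivity of the shooting vector:
\begin{equation}\label{eq:v}
\Delta_v\le\frac{2\tau}{n}\,\frac{\sinh a}{a},
\end{equation}
where the quotient is $1$ at $a=0$. Under \eqref{eq:range} this gives the bound on $\Delta_v$ in Section~3 of \citet{ks}.

\section{Discussion}

Curvature enters the proof once, through the norm of the matrix $\omega^2I-R(t)$. For this reason there is no model space, no splitting into tangential and normal parts, and no distinction between signs of curvature. We never divide by a Jacobi field or invert a matrix of them, so focal points play no role. We do not claim that the constant $\pi^2/2$ is optimal.

Like the original, our bound concerns parameters that are $\tau$-close to the data, whereas a privacy guarantee needs it on the whole support of the mechanism. One remedy is to restrict the support to geodesics contained in $B_r(m_0)$, whose errors have norm at most $2r$ for every admissible dataset. The proof uses $L$ only as an upper bound for $\|v\|$, so one may then take $\tau=L=2r$. For $\kappa_l\ge0$ and $r\le\pi/(8\sqrt{\kappa_h})$ this gives $\Delta_p\le4r/n$ wherever the errors are defined.

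\begin{thebibliography}{99}

\bibitem[Berger(1962)]{berger}
M.~Berger. An extension of Rauch's metric comparison theorem and some applications. \emph{Illinois J. Math.} 6, 1962.

\bibitem[Buser and Karcher(1981)]{bk}
P.~Buser and H.~Karcher. \emph{Gromov's almost flat manifolds}. Ast\'erisque 81, 1981.

\bibitem[Cheeger and Ebin(1975)]{ce}
J.~Cheeger and D.~Ebin. \emph{Comparison Theorems in Riemannian Geometry}. North-Holland, 1975.

\bibitem[do~Carmo(1992)]{docarmo}
M.~P. do~Carmo. \emph{Riemannian Geometry}. Birkh\"auser, 1992.

\bibitem[Dwork et~al.(2006)]{dwork}
C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.

\bibitem[Eschenburg(1987)]{esch}
J.-H. Eschenburg. Comparison theorems and hypersurfaces. \emph{Manuscripta Math.} 59, 1987.

\bibitem[Eschenburg and O'Sullivan(1976)]{eo}
J.-H. Eschenburg and J.~J. O'Sullivan. Growth of Jacobi fields and divergence of geodesics. \emph{Math. Z.} 150, 1976.

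\bibitem[Fletcher(2011)]{fletcher}
P.~T. Fletcher. Geodesic regression on Riemannian manifolds. \emph{Mathematical Foundations of Computational Anatomy}, 2011.

\bibitem[Hamilton(1988)]{hamilton}
R.~S. Hamilton. The Ricci flow on surfaces. \emph{Contemp. Math.} 71, 1988.

\bibitem[Jiang et~al.(2026)]{jch}
Y.~Jiang, X.~Chang and Q.~Hu. Differentially private inference framework for Riemannian manifold data. arXiv:2605.14762, 2026.

\bibitem[Jost(1984)]{jost}
J.~Jost. \emph{Harmonic Mappings between Riemannian Manifolds}. Centre for Mathematical Analysis, Australian National University, 1984.

\bibitem[Karcher(1977)]{karcher}
H.~Karcher. Riemannian center of mass and mollifier smoothing. \emph{Comm. Pure Appl. Math.} 30, 1977.

\bibitem[Kulkarni and Soto(2025)]{ks}
A.~Kulkarni and C.~Soto. Differentially private geodesic regression. arXiv:2504.11304, 2025.

\bibitem[Lezcano-Casado(2020)]{lc}
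M.~Lezcano-Casado. Curvature-dependent global convergence rates for optimization on manifolds of bounded geometry. arXiv:2008.02517, 2020.

\bibitem[Otsuki(1967)]{otsuki}
T.~Otsuki. A note on Jacobi fields of $\delta$-pinched Riemannian manifolds. \emph{Proc. Japan Acad.} 43, 1967.

\bibitem[Reimherr and Awan(2019)]{ra}
M.~Reimherr and J.~Awan. KNG: The K-norm gradient mechanism. \emph{NeurIPS}, 2019.

\bibitem[Reimherr et~al.(2021)]{rbs}
M.~Reimherr, K.~Bharath and C.~Soto. Differential privacy over Riemannian manifolds. \emph{NeurIPS}, 2021.

\bibitem[Soto et~al.(2022)]{soto}
C.~Soto, K.~Bharath, M.~Reimherr and A.~Slavkovi\'c. Shape and structure preserving differential privacy. \emph{NeurIPS}, 2022.

\end{thebibliography}

\appendix

\section{Sensitivity bound for the shooting vector}\label{app:v}

Formula \eqref{eq:grad} holds for $\nabla_vE$ with the initial conditions $J(0)=0$, $J'(0)=u$. For $\|u\|=1$ and $\delta>0$, consider first the Jacobi field $J_\delta$ with $J_\delta(0)=\delta u$ and $J_\delta'(0)=u$. Put
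\[
\varphi(t)=\delta\cosh at+\frac{\sinh at}{a},\qquad
\psi(t)=\delta\cos\omega t+\frac{\sin\omega t}{\omega},
\]
reading $\sinh(at)/a$ as $t$ if $a=0$. Both functions are positive on $[0,1]$. For general $f'(0)$, identity \eqref{eq:voc} gains the term $\omega^{-1}f'(0)\sin\omega t$. The part outside the integral is therefore $\psi u$ for $f=J_\delta$, and $\psi$ for $f=\varphi$. At a point where $\|J_\delta\|/\varphi$ attains its maximum $\mu$ on $[0,1]$, the computation \eqref{eq:key} reads $\mu\varphi\le\psi+\mu(\varphi-\psi)$, so $\mu\le1$. Letting $\delta\to0$ gives $\|J\|\le\sinh(a)/a$ on $[0,1]$, and cancelling the shared records gives \eqref{eq:v}.

\section{Validity of sensitivity bounds}\label{app:valid}

This appendix examines the hypotheses of Theorem~\ref{thm:main} and is not used in its proof.

\subsection{Counterexamples}

The geodesic must be close to both datasets. Take distinct nearby points $y,y'$, and let $D=\{(0,y),(1,y)\}$ and $D'=\{(0,y),(1,y')\}$. Each is fitted exactly, so each is $\tau$-close to its own fit for every $\tau>0$. Yet at $(p,v)=(y,0)$ the gradients differ by $d(y,y')/2$, which exceeds \eqref{eq:ks} for small $\tau$.

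Nor can condition \eqref{eq:range} simply be deleted. It is well known that Jacobi fields can grow in positive curvature \citep{eo}, and a least-squares fit can extend far enough beyond the data to feel this growth.

\begin{proposition}\label{prop:counter}
There exist a complete surface with curvature in $(0,3)$, adjacent datasets $D,D'$ with responses in a ball of radius $1/5<\pi/(8\sqrt3)$, and $\tau>0$ with the following property. Both datasets have least-squares geodesics, each of these is $\tau$-close to both datasets, and at each of them
\[
\|\nabla_pE(p,v;D)-\nabla_pE(p,v;D')\|>2\tau/n .
\]
\end{proposition}

\begin{proof}
Give the plane the cigar metric $ds^2+\tanh^2\!s\,d\theta^2$ of \citet{hamilton}, whose curvature is $2/\cosh^2s$. Let $\gamma$ be the radial geodesic $s=4t$, $\theta=0$, and let $m_0=\gamma(1/2)$. Since $\gamma$ extends to a minimising ray, none of its points is a cut point of another. Take a parallel orthonormal frame with $e_1=\gamma'/4$. Direct differentiation shows that $e_1$ and $(1-s\tanh s)e_2$ are Jacobi fields with zero initial derivative. At $t=1$ the latter equals $je_2$, where $j=1-4\tanh4<-2$.

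Put $\varepsilon'=-2\cos\alpha\,e_1+2\sin\alpha\,e_2$ and $y'=\Exp(\gamma(1),\varepsilon')$. For $\alpha=0$ this point is $m_0$. We can therefore fix a small $\alpha>0$ such that $y'\in B_{1/5}(m_0)$, $y'$ is not a cut point of $\gamma(1)$, and $\varepsilon'=\Log(\gamma(1),y')$.

Let $D$ and $D'$ share the records $(0,m_0)$ and $(1,m_0)$, together with $N$ copies of $(x,\gamma(x))$ for each $x\in\{0.5,\,0.51\}$. Let the last record be $(0,m_0)$ in $D$ and $(1,y')$ in $D'$. At $\gamma$ these last records have errors $2e_1$ and $\varepsilon'$. The function $G=n\|\nabla_pE(\cdot\,;D)-\nabla_pE(\cdot\,;D')\|$ does not depend on $N$, and by \eqref{eq:grad},
\[
G(\gamma)=\big\|(2+2\cos\alpha,\,-2j\sin\alpha)\big\|>\big\|(4\cos\alpha,\,4\sin\alpha)\big\|=4 .
\]
Choose $\tau$ with $2<\tau<G(\gamma)/2$. All errors of $\gamma$ have norm at most $2$. By continuity, $\gamma$ has a neighbourhood $\mathcal U$ in $T\mcM$, independent of $N$, in which every geodesic is $\tau$-close to both datasets and has $G>2\tau$.

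For either dataset the squared errors of $\gamma$ sum to $12$. A length-minimising geodesic $\eta$ that fits at least as well satisfies $d(\eta(x),\gamma(x))^2\le12/N$ at $x=0.5$ and $x=0.51$. For large $N$ we then have $\eta'(0.5)=100\Log(\eta(0.5),\eta(0.51))$, and continuity of $\Log$ places every such $\eta$ in $\mathcal U$. These $\eta$ form a nonempty compact subset of $T\mcM$. So least-squares geodesics exist, and all of them lie in $\mathcal U$.
\end{proof}

\subsection{Long geodesics}

More information about $R(t)$ can take the place of \eqref{eq:range}. Let $A$ solve $A''+RA=0$ with $A(0)=I$ and $A'(0)=0$. We say that $\gamma$ has \emph{no focal points} if $A$ is invertible on $[0,1)$. This is the hypothesis that the appeal to Rauch's theorem in \citet{ks} leaves unstated. Both arguments below are classical; compare \citet{otsuki} and \citet{esch}.

\begin{proposition}
Under Assumptions \ref{as:curv} and \ref{as:data}, the bound \eqref{eq:ks} holds for all $r$ and $\tau$ if $\mcM$ is locally symmetric, or if $\gamma$ has no focal points.
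\end{proposition}

\begin{proof}
Let $b^2=\max\{0,-\kappa_lL^2\}$ and $c(t)=\cosh bt$, so that $R\succeq-b^2I$. By the last step in the proof of Theorem~\ref{thm:main}, it suffices to show $\|J\|\le c$ for $J=Au$ with $\|u\|=1$.

If $\mcM$ is locally symmetric, $R(t)$ is constant. In an orthonormal eigenbasis, $A(t)$ is diagonal with entries $\cos(\sqrt\lambda\,t)$ or $\cosh(\sqrt{-\lambda}\,t)$ for eigenvalues $\lambda\ge-b^2$. Each has modulus at most $c(t)$.

If $\gamma$ has no focal points, $S=A'A^{-1}$ solves $S'=-S^2-R$, $S(0)=0$, on $[0,1)$. So does its transpose, hence $S$ is symmetric. For $U=S-(c'/c)I$ we have $U(0)=0$ and $(c^2U)'=-c^2(U^2+R+b^2I)\preceq0$. Thus $U\preceq0$, and $(\|J\|^2/c^2)'=2\langle UJ,J\rangle/c^2\le0$.
\end{proof}

The first case includes the three spaces in the experiments of \citet{ks}: the sphere, Kendall's planar shape space, and the positive definite matrices with the affine-invariant metric. Their formulas for these spaces are therefore unaffected by Proposition~\ref{prop:counter}.

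\end{document}
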